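\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Sharp error estimates for ReLU networks with a local connection of limited range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally connected layers are usually followed by layers that combine distant coordinates. We determine how large this second part must be when the local layers have unlimited width and depth, but each of their neurons depends on at most $w<n$ consecutive inputs. With one further ReLU layer of width $N$, the optimal error for functions of smoothness $s>0$ on $[0,1]^n$ has order $(N\log N)^{-s/(n-w)}$. With $L\ge2$ further layers, there is a transition at $w=n/2$. Above it, the order is $(NL\log N)^{-s/(n-w)}$ at every depth. Below it, for $L$ at most polynomial in $N$, the order is that of fully connected networks. In particular, all the multiplication modules of the Kang--Moon network, which has error $O(1/k)$, can be replaced by one layer of $O(k^{n-1}/\log k)$ neurons, and no choice of coordinatewise layers permits a layer of smaller order.
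\end{abstract}

\section{Introduction}
The approximation error of fully connected ReLU networks is now well understood. With width $N$ and depth $L$, both above a constant, they approximate functions of smoothness $s$ in $n$ variables with error $O((N^2L^2\log N)^{-s/n})$. Following Yarotsky \cite{yarotsky}, this was proved by Shen, Yang and Zhang for $s\le1$ \cite{syz} and by Nagler for all $s$ \cite{nagler}. VC dimension estimates \cite{bhlm} give a matching lower bound when $L$ is at most polynomial in $N$.

Networks with a local connection are also universal \cite{zhou,km}. The network of Kang and Moon \cite{km} has two parts. Its first two layers treat each coordinate separately and produce hat functions of mesh $1/k$. The remaining $O(m)$ layers contain $(2k+1)^n$ modules that multiply these hats approximately, and the stated error is $O(k2^{-m}+k^{-1})$ for $C^1$ functions. Almost all the neurons lie in the second part. This suggests asking how much of the second part can be saved by enlarging the first.

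The usual VC bounds count every weight, so they say nothing when the local part is unlimited. The answer also depends on how the coordinates are combined. With arbitrary continuous outer functions, Kolmogorov's superposition theorem \cite{kolmogorov} gives error zero. With $N$ exact products, the problem is low-rank tensor approximation \cite{bt,malykhin}, and the order is $N^{-s/(n-1)}$. We know of no earlier sharp estimate for ReLU neurons. Our contributions are the following.
\begin{itemize}
\item For one ReLU layer after the local part, we find the exact order of the error for every range $w$ and smoothness $s$. It beats exact multiplication by a logarithmic factor.
\item For deeper networks, we locate the range at which local layers begin to help. It is $n/2$ for given width and depth, and $n/3$ for a given number of neurons.
\item For $w>n/2$, the estimate is sharp at every depth, with no bound on the weights. This requires a count of sign vectors in which each local parameter costs $O(L\log N)$ bits in place of the usual $O(L\log(NL))$.
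\end{itemize}

We use several known ideas. The lower bounds rest on counting signs of polynomials \cite{warren,gj,bhlm}, and the deep constructions use bit extraction \cite{bhlm,yarotsky,syz}. Lemma \ref{lem:label} uses Lupanov's grouping into blocks of logarithmic length \cite{lupanov}. It is related to the decomposition of a Boolean $k\times k$ matrix into $O(k/\log k)$ equality matrices \cite{pr,ay}, but here the number of rows must be unlimited. Lemma \ref{lem:interp} serves the same purpose as the median construction of \cite{lsyz} and needs no additional layer.

\subsection{Notations}
Fix integers $1\le w<n$ and a real number $s>0$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $n$ and $s$ unless stated otherwise. As in \cite{km}, put $\sigma(t)=\max\{t,0\}$,
$$
g_1(t)=\sigma(1-|t|)=\sigma(t+1)-2\sigma(t)+\sigma(t-1),\qquad g_n(\xx)=\prod_{j=1}^ng_1(x_j).
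$$
Let $\mathcal A_w$ be the space of sums
$$
u(\xx)=\sum_{j=1}^{n-w+1}u_j(x_j,\dots,x_{j+w-1})
$$
of arbitrary continuous \emph{window functions} $u_j$. If each neuron of the local part depends on at most $w$ consecutive coordinates, every affine combination of these neurons lies in $\mathcal A_w$. Conversely, such combinations are dense in $\mathcal A_w$ on $[0,1]^n$, by universal approximation. We therefore describe an unlimited local part followed by $L$ layers of width $N$ by the class $\mathcal F_w(N,L)$ of functions
$$
F=W_{L+1}\circ\sigma\circ W_L\circ\cdots\circ W_2\circ\sigma\circ\mathbf u,\qquad \mathbf u\in(\mathcal A_w)^N,
$$
where $W_2,\dots,W_L:\RR^N\to\RR^N$ and $W_{L+1}:\RR^N\to\RR$ are affine. It contains all fully connected networks of width $N$ and depth $L$, and it increases with both parameters. We also use three other classes.
\begin{itemize}
\item $\mathcal G_w(U)$ has $U$ nonlocal neurons with arbitrary wiring. The input of each neuron, and the output, is an element of $\mathcal A_w$ plus a linear combination of earlier neurons.
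\item $\mathcal M_w(N,L)$ consists of sums of $N$ modules from $\mathcal F_w(N_0,L)$. Here $N_0\ge6n$ is a sufficiently large constant depending on $n$ and $s$.
\item $\mathcal P_w(N)$ consists of sums of $N$ exact products $\prod_ju_j(x_j,\dots,x_{j+w-1})$.
\end{itemize}
The network of \cite{km} belongs to $\mathcal M_1((2k+1)^n,(m+5)\lceil\log_2n\rceil+1)$.

Let $\mathcal C^s$ be the unit H\"older ball on $[0,1]^n$. Its elements have partial derivatives of order at most $\lceil s\rceil-1$ bounded by $1$, and those of top order are H\"older continuous with exponent $s+1-\lceil s\rceil$ and constant $1$. For $1\le p\le\infty$, set
$$
E_p(\mathcal F)=\sup_{f\in\mathcal C^s}\ \inf_{F\in\mathcal F}\|f-F\|_{L^p([0,1]^n)}.
$$
Finally, let $S_k(\mathcal F)$ be the number of vectors in $\{-1,1\}^{k^n}$ that occur as the signs of some $F\in\mathcal F$ on a product grid with $k$ points in each direction. Since the window functions are arbitrary, this set of vectors is the same for all such grids.

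\section{Main Results}
\begin{thm}\label{thm:count}
For $k,N\ge2$ and $L\ge1$, put $P=nNk^w$ and $Q=(N+1)(N(L-1)+1)$. Then
$$
\log S_k(\mathcal F_w(N,L))\le CPL\log N+C(P+QL)\log(kNL).
$$
\end{thm}
The proof is in Appendix \ref{sec:count}. Our main estimate is the following.

\begin{thm}\label{thm:main}
Let $N\ge N_0$, $L\ge1$ and $1\le p\le\infty$. Define
$$
\rho(\Lambda)=\min\left\{(NL\log N)^{-s/(n-w)},\ (N^2L(L-1)\Lambda)^{-s/n}\right\},
$$
where the second entry is omitted if $L=1$. Then
\begin{equation}\label{eq:main}
c\,\rho(\log(NL))\le E_p(\mathcal F_w(N,L))\le C\rho(\log N).
\end{equation}
In particular,
$$
E_p(\mathcal F_w(N,L))\asymp
\begin{cases}
(N\log N)^{-s/(n-w)}&\text{if }L=1,\\
(NL\log N)^{-s/(n-w)}&\text{if }w>n/2,\\
(NL\log N)^{-2s/n}&\text{if }w=n/2,\ L\le N^A,\\
(N^2L^2\log N)^{-s/n}&\text{if }w<n/2,\ 2\le L\le N^A.
\end{cases}
$$
In the last two cases $A>0$ is arbitrary, and the constants also depend on $A$.
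\end{thm}

The two sides of \eqref{eq:main} can differ in order only when $w\le n/2$ and $L$ is superpolynomial in $N$. We do not close this gap. The corresponding question for fully connected networks is left open in \cite{nagler}.

\begin{thm}\label{thm:other}
For $U,N\ge N_0$ and $1\le p\le\infty$, we have
\begin{enumerate}
\item[(a)] $E_p(\mathcal G_w(U))\asymp\min\{U^{-2s/(n-w)},U^{-3s/n}\}$;
\item[(b)] $E_p(\mathcal M_w(N,L))\asymp(N(L+\log N))^{-s/(n-w)}$ for $1\le L\le N^{1/n}$;
\item[(c)] $E_p(\mathcal P_w(N))\asymp N^{-s/(n-w)}$.
\end{enumerate}
\end{thm}

Part (c) is included for comparison, and its lower bound follows the method of \cite{malykhin}. Part (b) gives the limit of the architecture of \cite{km} when all its weights are free. In that paper $s=w=1$, and the choice $L\asymp\log N$ gives error $O(N^{-1/n})$. The optimal error is $(N\log N)^{-1/(n-1)}$. Modules of depth one already attain it, so depth up to order $\log N$ brings no improvement in order.

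The next result concerns the function that a single module of \cite{km} approximates.

\begin{thm}\label{thm:hat}
For every $\delta>0$ and $m\in\mathbb N$, there is $F\in\mathcal F_1(N,1)$ with $N\le C_\delta m^{1+\delta}$ and $\|g_n-F\|_\infty\le2^{-m}$ on $[0,1]^n$. Every $F\in\mathcal G_1(U)$ satisfies $\|g_n-F\|_\infty\ge2^{-nU-2}$.
\end{thm}

\begin{rmk}\label{rmk:km}
These theorems count only the nonlocal neurons. In general, our local parts and weights are large. For $s=w=L=1$, however, the first two layers of \cite{km}, with mesh $1/(3k)$ and $k$ a power of two, are sufficient. One further layer of $O(k^{n-1}/\log k)$ neurons then gives error $O(1/k)$, and the whole network has $O(k^n/\log k)$ weights.
\end{rmk}

\section{Proof}
It suffices to prove the upper bounds for $p=\infty$ and the lower bounds for $p=1$. We begin with one nonlocal layer, then treat general depth, and finally prove the lower bounds.

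\subsection{One nonlocal layer}\label{sec:one}
Let $r\in\{n-w,n\}$ and write $\xx=(\xx',\yy)$ with $\yy\in[0,1]^r$. Thus $\xx'$ is either the first window or is absent. A \emph{table of size $M=2^{rb}$}, where $b\ge1$, is a $\{0,1\}$-valued function $B(\xx',\beta(\yy))$ whose \emph{address} $\beta(\yy)$ consists of $b$ bits depending only on $y_1$, then $b$ bits depending only on $y_2$, and so on. No regularity is required.

\begin{lem}\label{lem:table}
Let $f\in\mathcal C^s$ and $k=2^J\ge2$. There are $T\le C(\log k)^{n+2}$ tables $B_\tau$, of sizes $M_\tau\le Ck^r\tau^{-6}$, and real numbers $c_\tau$ such that
$$
G=\sum_{\tau=1}^Tc_\tau B_\tau\qquad\text{satisfies}\qquad |f-G|\le Ck^{-s}\ \text{ on }[0,1]^n.
$$
\end{lem}
\begin{proof}
Partition $[0,1]^r$ into dyadic cubes of side $2^{-j}$. On each cube, let $f_j$ be the Taylor polynomial of $f$ in $\yy$ of degree $\lceil s\rceil-1$ at the lower corner, and let $f_{-1}=0$. Then $|f-f_j|\le C2^{-js}$. In the rescaled coordinates $\zz\in[0,1]^r$ of a cube $I$ of side $2^{-j}$,
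$$
f_j-f_{j-1}=C2^{-js}\sum_{|\alpha|<s}\big(a^+_\alpha(\xx',I)-a^-_\alpha(\xx',I)\big)\prod_{l=1}^rz_l^{\alpha_l},\qquad 0\le a_\alpha^\pm\le1,
$$
by the equivalence of norms on polynomials of bounded degree.

Put $i=J-j$. Truncate the binary expansions of $a_\alpha^\pm$ and of each $z_l^{\alpha_l}$ after $\lceil(s+1)(i+1)\rceil$ digits. The error is at most $Ck^{-s}2^{-i}$, which we may sum over $0\le i\le J$. Multiplying out gives at most $C(i+1)^{r+1}$ products of digits. Each is a table whose address contains, for every $l$, the $j$ bits that locate $y_l$ and one digit of $z_l^{\alpha_l}$. Its size is $(2k)^r2^{-ri}$. If the tables are listed by increasing $i$, then $\tau\le C(i+1)^{r+2}$, and so $2^{-ri}\le C\tau^{-6}$.
\end{proof}

The logarithmic gain comes from the next lemma.

\begin{lem}\label{lem:label}
On a set of $\kappa\ge2$ points, there are at most $C\kappa/\log\kappa$ maps $\phi_\nu$ into the nonnegative integers such that every subset $S$ has a representation
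$$
\one_S(a)=\sum_\nu\one[\phi_\nu(a)=p_\nu(S)]
$$
with integers $p_\nu(S)$.
\end{lem}
\begin{proof}
For $\kappa<16$, use $\kappa$ copies of an injective map. Otherwise let $b=\lfloor\frac14\log_2\kappa\rfloor$ and $q=2^b$, and let $h$ be the least multiple of $q^2$ with $hb\ge\kappa$. Then $h\le C\kappa/\log\kappa$. Enlarge the set and divide it into $h$ groups of $b$ points. Identify the subsets of each group with the elements of the field $\mathbb F_q$. Give group $i$ a slope $\gamma_i\in\mathbb F_q$, using each slope $h/q$ times.

For $(\xi,\eta)\in\mathbb F_q^2$, consider the map that equals $i$ on the subset $\xi+\gamma_i\eta$ of group $i$, for $1\le i\le h$, and equals $0$ elsewhere. Take $2h/q^2$ copies of each of these maps, so that there are $2h$ in total.

Given $S$, let $S_i$ be its part in group $i$. Join $i$ to all copies of the maps on the line $\xi+\gamma_i\eta=S_i$. Any $\mu$ groups have $d\ge\mu q/h$ distinct slopes. Since $d\le q$, the corresponding lines cover at least $dq-\binom d2\ge dq/2$ points. These groups are therefore joined to at least $hd/q\ge\mu$ maps. By Hall's theorem, the groups can be matched to distinct maps. Put $p_\nu(S)=i$ if $\nu$ is matched to $i$, and $p_\nu(S)=-1$ if $\nu$ is unmatched.
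\end{proof}

We first build all networks on a grid $\Gamma=\{0,1/K,\dots,1\}^n$, where continuity places no restriction on the window functions. A \emph{test} is a function $\one[t=0]$ with $t$ integer-valued on $\Gamma$. The following lemma passes from the grid to the cube. It uses a signed partition of unity in place of the translates of $g_n$ in \cite{km}.

\begin{lem}\label{lem:interp}
Suppose that $G=\sum_{\nu=1}^Nc_\nu\one[t_\nu=0]$ on $\Gamma$, where the $t_\nu$ are integer-valued on $\Gamma$ and are the inputs of the last hidden layer of a network in $\mathcal F_w(N,L)$. Then there is $F\in\mathcal F_w(CN,L)$ such that, for every function $f$ and every $\xx\in[0,1]^n$,
$$
|F(\xx)-f(\xx)|\le4^n\max\{|G(\zz)-f(\xx)|:\zz\in\Gamma,\ |\zz-\xx|_\infty\le1/K\}.
$$
\end{lem}
\begin{proof}
For $\vv\in\{0,1\}^n$, let $\Omega_\vv$ be the set of $\xx$ within $\ell^\infty$ distance $2/(3K)$ of a point $\zz\in\Gamma$ with $K\zz\equiv\vv\pmod2$. This point is unique, and we call it $\zz^\vv(\xx)$. Make a copy of the network for each $\vv$. In this copy, make each window function constant on the disjoint closed cubes of radius $2/(3K)$ around the grid points of the given parity, keep its values at these points, and extend it continuously. The resulting functions $t_\nu^\vv$ satisfy $t^\vv_\nu(\xx)=t_\nu(\zz^\vv(\xx))$ on $\Omega_\vv$.

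Let $\lambda(x)$ be $0$ within distance $1/(3K)$ of the even multiples of $1/K$, be $1$ within that distance of the odd multiples, and be linear in between. If $\xx\notin\Omega_\vv$, then $\lambda(x_j)=1-v_j$ for some $j$.

For a function $H$ of $(\lambda_1,\dots,\lambda_n)\in[0,1]^n$, define
$$
D_{j,0}H=H-H|_{\lambda_j=1},\qquad D_{j,1}H=H|_{\lambda_j=0}-H,\qquad D_\vv=\prod_{j=1}^nD_{j,v_j}.
$$
Operators with different $j$ commute. Hence $D_\vv H$ vanishes whenever some $\lambda_j=1-v_j$, and
$$
\sum_\vv D_\vv H=\prod_j(D_{j,0}+D_{j,1})H=\sum_{\mathbf e\in\{0,1\}^n}(-1)^{e_1+\dots+e_n}H(\mathbf e).
$$
Take $H_t=g_1(\lambda_1+\dots+\lambda_n+(n+1)t)$. Then $H_t=0$ for every integer $t\ne0$. The functions $\pi_\vv=D_\vv H_0$ satisfy $\sum_\vv\pi_\vv=1$ and $|\pi_\vv|\le2^n$. Set
\begin{equation}\label{eq:interp}
F(\xx)=\sum_\nu c_\nu\sum_\vv (D_\vv H_t)\big(\lambda(x_1),\dots,\lambda(x_n)\big)\Big|_{t=t_\nu^\vv(\xx)}.
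\end{equation}
For $\xx\notin\Omega_\vv$, the terms with index $\vv$ vanish, whatever the values $t_\nu^\vv(\xx)$ are. For $\xx\in\Omega_\vv$, they add up to $\pi_\vv G(\zz^\vv(\xx))$. This proves the estimate.

Formula \eqref{eq:interp} is a combination of at most $3\cdot4^nN$ ReLUs, with inputs affine in the $t_\nu^\vv$ and the $\lambda(x_j)$. If $L=1$, these inputs lie in $\mathcal A_w$. Otherwise, $n$ more neurons in each earlier layer carry the numbers $\lambda(x_j)$.
\end{proof}

From now on $K=\lceil k^{\max\{1,s\}}\rceil$, so that $f\in\mathcal C^s$ varies by at most $Ck^{-s}$ over a distance $1/K$.

We now prove the upper bound in Theorem \ref{thm:main} for $L=1$. Take $r=n-w$ and consider a table of size $M$. Read the address bits of $y_1$ as an integer $a$, with $\kappa=M^{1/r}$ possible values, and read the other bits as an integer $e$. Then $e$ is a sum of functions of single coordinates. Put $S(\xx',e')=\{a:B(\xx',a,e')=1\}$. For a sufficiently large integer $\Theta$, Lemma \ref{lem:label} gives
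\begin{equation}\label{eq:lookup}
B(\xx',a,e)=\sum_{e'}\sum_\nu\one\big[\phi_\nu(a)-p_\nu(S(\xx',e'))+\Theta(e-e')=0\big].
\end{equation}
These are at most $CM/\log M$ tests, and their inputs agree on $\Gamma$ with elements of $\mathcal A_w$.

Apply this to the tables of Lemma \ref{lem:table}. Separating those of size below $\sqrt k$, we find that the total number of tests is at most
$$
C\sum_\tau\frac{M_\tau}{\log k}+CT\sqrt k\le\frac{Ck^{n-w}}{\log k}.
$$
Lemma \ref{lem:interp} gives error $Ck^{-s}$ with one layer of $Ck^{n-w}/\log k$ neurons. Choosing $k\asymp(N\log N)^{1/(n-w)}$ proves the bound.

If $s=w=1$, then $K=k$, and all window functions in \eqref{eq:interp} may be taken piecewise linear with knots $i/(3k)$. They are then combinations of the hats $g_1(3kx_j-i)$, which proves Remark \ref{rmk:km}.

For the upper bound in Theorem \ref{thm:hat}, we use Toom's multiplication scheme \cite{toom}. Let $R(m)$ be the least number of indicators of product sets having a linear combination equal to $y_1\cdots y_n$ for all integers $0\le y_j<2^m$. Fix $d\ge2$ and write $y_j=q_j(2^{\lceil m/d\rceil})$, where $q_j$ has degree less than $d$ and its coefficients are the digits of $y_j$. The value of $\prod_jq_j$ at $2^{\lceil m/d\rceil}$ is a fixed linear combination of its values at $0,1,\dots,nd-1$. At these points, each $q_j$ is a nonnegative integer with at most $\lfloor m/d\rfloor+C_d$ bits, and it depends only on $y_j$. Therefore
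$$
R(m)\le nd\,R(\lfloor m/d\rfloor+C_d),\qquad\text{so}\qquad R(m)\le C'_d\,m^{1+\log n/\log d}.
$$
The indicator of $A_1\times\dots\times A_n$ is the test with input $\sum_j\one[x_j\notin A_j]$. Since $g_n=\prod_j(1-x_j)$ on the cube, it is a combination of $R(m+1)$ tests on the grid with $K=2^m$. Lemma \ref{lem:interp} gives error $C2^{-m}$. It remains to take $d$ large and to increase $m$ by a constant.

\subsection{General depth}
For integers $t$ and $0\le R\le\Theta$, one layer computes
\begin{equation}\label{eq:gadgets}
\begin{gathered}
\one[t\ge0]=\sigma(t+1)-\sigma(t),\qquad \one[t=0]=g_1(t),\\
R\,\one[t=0]=\sigma(\Theta t+R)-2\sigma(\Theta t)+\sigma(\Theta t-R).
\end{gathered}
\end{equation}
Two neurons carry any real number through a layer. Any block of address bits, read as a binary integer, agrees on $\Gamma$ with an element of $\mathcal A_1$. Blocks may be empty.

\begin{lem}\label{lem:deep}
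Let $N\ge4$. On $\Gamma$, a table of size $M$ is
\begin{enumerate}
\item[(i)] a sum of $CN$ tests whose inputs are second-layer inputs of a network of width $CN$, if $r=n$ and $M\le N^2\log N$;
\item[(ii)] an element of $\mathcal F_w(CN,CL)$, if $r=n-w$ and $M\le NL\log N$, or if $r=n$ and $M\le N^2L^2\log N$;
\item[(iii)] an element of $\mathcal G_w(CU)$, if $r=n-w$ and $M\le U^2$, or if $r=n$ and $M\le U^3$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Cut the address into blocks $(z,a,e)$ with at most $2N$, $2N$ and $2\log N$ values. The first layer computes $e$ and all the indicators $\one[z=z']$ and $\one[a=a']$. Every function of $z$, and every function of $a$, is then affine in this layer. Use \eqref{eq:lookup} with $\kappa=2N$ and with $z$ in place of $\xx'$.

(ii) First let $r=n-w$. Choose a power of two $b$ with $\frac14\log_2N<b\le\frac12\log_2N$, so that $b2^b\le N$. Cut the address into blocks $(a,\ell,e)$ with at most $2N$, $CL$ and $b$ values. Define the \emph{register} $R_a(\xx')$ as the integer whose $\ell$th digit in base $2^b$, counted from the top, has $e$th bit $B(\xx',a,\ell,e)$.

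By \eqref{eq:gadgets}, the first layer selects $R=\sum_{a'}R_{a'}(\xx')\one[a=a']$. The top digit of $R$ is a sum of $2^b-1$ thresholds. We remove this digit and repeat. At step $\ell'$, we add the digit times $\one[\ell=\ell']$ to an accumulator. After $CL$ layers of width $CN$, the accumulator holds the $\ell$th digit $d$. Its $e$th bit is a function of $bd+e\in\{0,\dots,b2^b-1\}$, and hence is a sum of at most $N$ tests.

For $r=n$, a further block $z$ with at most $2NL$ values takes the place of $\xx'$. The registers $R_a(z)=\sum_{z'}R_a(z')\one[z=z']$ are accumulated in $L$ preliminary layers, each of which tests at most $2N$ values $z'$.

(iii) Use the same construction with $b=1$, with at most $2U$ registers of at most $2U$ digits, and with at most $2U$ values of $z$. Nothing has to be carried, because a neuron may read all earlier neurons. Testing $z$, selecting the register and reading its digits each take $CU$ neurons.
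\end{proof}

We now add the tables of Lemma \ref{lem:table}. In each case, let $k$ be the largest power of two for which $k^r$ does not exceed the bound on $M$ in Lemma \ref{lem:deep}.

\emph{Case (i), and case (ii) with $L\le N$.} Here $T\le C\sqrt N$. Table $\tau$ satisfies the hypothesis with $N$ replaced by $N_\tau=\lceil C(N\tau^{-2}+\sqrt N)\rceil$. Since $\sum_\tau N_\tau\le CN$, the tables can be evaluated side by side.

\emph{Case (ii) with $L>N$.} Now $T^2$ and the total number of address bits are at most $CL$. We evaluate the tables one after another and keep a running sum. All address bits enter as the binary digits of one integer in $\mathcal A_1$, and they are removed from it as they are needed. Table $\tau$ satisfies the hypothesis with $L$ replaced by $L_\tau=\lceil CL\tau^{-3}\rceil$, and $\sum_\tau L_\tau\le CL$. This settles $r=n$.

For $r=n-w$, all registers must enter through the first layer. For each $a$, concatenate the $a$th registers of the tables in the order $T,T-1,\dots,1$, starting from the top and filling missing registers with zeros. Carry these at most $2N$ integers through the network. For table $\tau$, select the addressed integer and read only its first $C\sum_{\tau'\ge\tau}L_{\tau'}\le C(L\tau^{-2}+T)$ digits. The total depth is at most $C(L+T^2)\le CL$.

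\emph{Case (iii).} Use $U_\tau=\lceil CU\tau^{-2}\rceil$ for table $\tau$. The sum of these numbers is at most $C(U+T)\le CU$.

\medskip
We have thus computed $G$ on $\Gamma$. In case (i), Lemma \ref{lem:interp} gives uniform error $Ck^{-s}$ with two layers. In cases (ii) and (iii), form copies $G^\vv$ of the network as in that lemma, and let $\Theta=\max_\Gamma|G|$. For $e\in\{0,1\}$, choose a continuous function $\psi_e$ that equals $\Theta$ within distance $1/(2K)$ of the points $i/K$ with $i\equiv e\pmod 2$, and equals $-\Theta$ at distance at least $2/(3K)$ from all of them. Put
$$
F(\xx)=\max_\vv\min\{G^\vv(\xx),\psi_{v_1}(x_1),\dots,\psi_{v_n}(x_n)\}.
$$
For the parity of a nearest grid point, the minimum equals the value of $G$ at that point. Every other minimum is at most $-\Theta$ or at most $G(\zz^\vv(\xx))$. Hence $F(\xx)$ lies between two values of $G$ at grid points within distance $1/K$, and $\|f-F\|_\infty\le Ck^{-s}$. The width, depth and number of neurons grow by bounded factors.

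Dividing $N$, $L$ and $U$ by constants proves the upper bound in Theorem \ref{thm:other}(a), and that in Theorem \ref{thm:main} for $L$ above a constant. For bounded $L$, the networks with one and two layers suffice.

For Theorem \ref{thm:other}(b) with $L\le C\log N$, use Section \ref{sec:one} and regard each neuron as a module. For larger $L$, take $k^{n-w}\asymp NL$ and store the tables in registers of order $L$ binary digits. There are at most $C(k^{n-w}/L+T)\le CN$ registers. Give each its own selection and reading steps. This is a network of bounded width and depth $CL$, whose output $d$ is the addressed bit if that register is addressed and is $0$ otherwise. So $G$ is a combination of $CN$ tests $\one[d-1=0]$. Formula \eqref{eq:interp} treats these tests separately and gives $CN$ modules of bounded width. Again we divide $N$ and $L$ by constants.

For (c), let $f_{\mathbf i}$ be the Taylor polynomial of $f$ in $\yy$ at $\mathbf i/k$, for $\mathbf i\in\{0,\dots,k\}^{n-w}$. The functions $g_{n-w}(k\yy-\mathbf i)$ form a nonnegative partition of unity. Therefore $\sum_{\mathbf i}f_{\mathbf i}(\xx',\yy)g_{n-w}(k\yy-\mathbf i)$ has error $Ck^{-s}$, and it is a sum of $Ck^{n-w}$ products.

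\subsection{Lower bounds}
We use the following form of Warren's theorem.

\begin{lem}[\cite{warren,gj}]\label{lem:warren}
If $M\ge Q\ge1$, then $M$ real polynomials of degree at most $\Delta\ge1$ in $Q$ variables take at most $(8e\Delta M/Q)^Q$ sign vectors in $\{-1,0,1\}^M$. Consequently, for all $M,Q\ge1$, they take at most $(8e\Delta M)^Q$.
\end{lem}

\begin{lem}\label{lem:lower}
For each of our classes, $\log S_k(\mathcal F)<k^n/8$ implies $E_1(\mathcal F)\ge ck^{-s}$.
\end{lem}
\begin{proof}
Let $\varphi$ be smooth, supported in $(0,1)^n$, and equal to $1$ on $[\frac14,\frac34]^n$. For a small constant $c_0$, all the functions
$$
f_\epsilon(\xx)=c_0k^{-s}\sum_{\mathbf i\in\{0,\dots,k-1\}^n}\epsilon_{\mathbf i}\,\varphi(k\xx-\mathbf i),\qquad\epsilon_{\mathbf i}=\pm1,
$$
lie in $\mathcal C^s$. Suppose that $\|f_\epsilon-F\|_1<2^{-n-2}c_0k^{-s}$. Averaging over $\zz\in[\frac14,\frac34]^n$ gives a grid $\{(\mathbf i+\zz)/k\}$ on which $\epsilon_{\mathbf i}F>0$ at three quarters of the points or more. After adding a small constant, we may also assume that $F$ has no zero on this grid. Thus $\epsilon$ is within Hamming distance $k^n/4$ of one of the $S_k(\mathcal F)$ sign vectors. By Hoeffding's inequality, a ball of this radius contains at most a fraction $e^{-k^n/8}$ of all vectors. So some $f_\epsilon$ has no such approximant.
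\end{proof}

These functions are smooth and supported in the cube. The lower bounds for $s=1$ therefore also hold for the class considered in \cite{km}.

For Theorem \ref{thm:main}, put $\kappa=\rho(\log(NL))^{-1/s}$ and $k=\lceil C_1\kappa\rceil$, where $C_1\ge3$. Then $\log(kNL)\le C\log C_1\log(NL)$, and $\log(NL)\le CL\log N$. With $P$ and $Q$ as in Theorem \ref{thm:count},
$$
PL\log N\le nk^w\kappa^{n-w},\qquad QL\log(NL)\le C\kappa^n.
$$
For $L=1$, the second inequality follows from $Q=N+1$. Theorem \ref{thm:count} now gives $\log S_k\le Ck^n(\log C_1)/C_1$, so Lemma \ref{lem:lower} applies for a large constant $C_1$. This proves \eqref{eq:main}. The four particular cases follow by comparing $1/(n-w)$ with $2/n$.

For Theorem \ref{thm:other}, regard the weights and the grid values of the window functions as variables. Call a neuron active if its input is positive. In (a), there are at most $C(Uk^w+U^2)$ variables. Prescribing the active neurons in every possible way turns the neuron inputs into at most $k^nU2^U$ polynomials, of degree at most $U+1$. Their signs determine which neurons are actually active at each point. The outputs are then $k^n$ further polynomials with the same degree bound. Two applications of Lemma \ref{lem:warren} give
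$$
\log S_k(\mathcal G_w(U))\le C(Uk^w+U^2)(U+\log k).
$$
In (b), we prescribe the active neurons of one module at a time. This gives at most $k^nNN_0L2^{N_0L}$ polynomials of degree at most $L+1$, and so
$$
\log S_k(\mathcal M_w(N,L))\le C(Nk^w+NL)(L+\log(kN)).
$$
In (c), the outputs are polynomials of degree at most $n$ in $P=nNk^w$ variables. Hence $\log S_k\le P\log(8enk^n/P)$ when $k^n\ge P$. In the three cases, Lemma \ref{lem:lower} applies when $k$ is a large constant times
$$
\max\{U^{2/(n-w)},U^{3/n}\},\qquad (N(L+\log N))^{1/(n-w)},\qquad N^{1/(n-w)},
$$
respectively. In (b), we have used $L\le N^{1/n}\le k$.

The lower bound in Theorem \ref{thm:hat} follows from a halving argument familiar from communication complexity \cite{ros}. Suppose that the first $i$ neurons are sums of continuous univariate functions on a product of compact sets $A_j\subset[0,1]$, each of measure at least $2^{-i}$. There, the next input has the form $\sum_ju_j(x_j)$. Let $\mu_j$ be a median of $u_j$ on $A_j$. Restrict every $A_j$ to $\{u_j\ge\mu_j\}$ if $\sum_j\mu_j\ge0$, and to $\{u_j\le\mu_j\}$ otherwise. The next neuron is then also such a sum.

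After $U$ steps, $F$ is such a sum on the remaining product set, so its mixed differences in $x_1,x_2$ vanish there. Each of $A_1,A_2$ contains two points at distance at least $2^{-U}$, and every other $A_j$ contains a point with $1-x_j\ge2^{-U}$. The corresponding mixed difference of $g_n$ has absolute value at least $2^{-nU}$. The error is therefore at least $2^{-nU-2}$ at one of its four points.

\appendix
\section{Proof of Theorem \ref{thm:count}}\label{sec:count}
Consider finitely many weak inequalities that are affine in $\ba\in\RR^P$, with coefficients that are polynomials of degree at most $L$ in $\theta\in\RR^Q$. Suppose that they are solvable for a given $\theta$. A minimal face of the solution polyhedron is an affine space, defined by turning $h\le P$ linearly independent inequalities into equations. Choose $h$ columns that form an invertible submatrix, and set the other coordinates of $\ba$ to zero. We call this choice of equations and columns a \emph{basis}. By Cramer's rule, it gives a solution of the whole system of the form
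\begin{equation}\label{eq:cramer}
\ba=\mathbf q(\theta)/d(\theta),\qquad d(\theta)\ne0.
\end{equation}
The polynomials $\mathbf q$ and $d$ have degree at most $PL$ and depend only on the basis.

\begin{lem}\label{lem:linear}
Let $M\ge P$, and let $z_1,\dots,z_M$ be affine in $\ba\in\RR^P$, with coefficients that are polynomials of degree at most $L$ in $\theta\in\RR^Q$. As $(\ba,\theta)$ varies, the vector $(\one[z_i>0])_{i\le M}$ takes at most $(4eM/P)^P(CM^2L)^Q$ values.
\end{lem}
\begin{proof}
Choose one pair $(\ba,\theta)$ for each vector that occurs. Let $\delta>0$ be smaller than all positive values of the $z_i$ at these finitely many pairs. For a given vector, impose $z_i\ge\delta$ where its entry is $1$ and $z_i\le0$ elsewhere. At the chosen $\theta$, this system has a basis.

There are at most $(eM/P)^P$ choices of rows, $2^P$ choices of their right-hand sides, and $2^P$ choices of columns. For a fixed basis, $z_i(\mathbf q/d,\theta)$ has the sign of $d^2z_i(\mathbf q/d,\theta)$, which is a polynomial in $\theta$ of degree at most $(2P+1)L\le3ML$. Lemma \ref{lem:warren} finishes the proof.
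\end{proof}

We now prove Theorem \ref{thm:count}. Let $\ba\in\RR^P$ list the grid values of the window functions, padded with unused coordinates. Let $\theta\in\RR^Q$ list the coefficients of $W_2,\dots,W_{L+1}$. The \emph{pattern} at a grid point is the set of neurons that are active there. Once the pattern of the earlier layers is fixed, each neuron input is affine in $\ba$, with coefficients of degree at most $L$ in $\theta$. The same holds for the output.

First fix a list of $P$ grid points. Applying Lemma \ref{lem:linear} to one layer after another, with $M=PN$, shows that the number of joint patterns at these points is at most
\begin{equation}\label{eq:patterns}
\Pi=\left((4eN)^P(CP^2N^2L)^Q\right)^L.
\end{equation}

Next take a sign vector $\epsilon$ on the whole grid, realized by parameters $(\ba_0,\theta_0)$. After scaling the output, we may assume that $\epsilon_\xx F(\xx)\ge1$ at every grid point. Freeze the patterns of this network. Using the resulting affine expressions, require that every active neuron have input at least $0$, that every other neuron have input at most $0$, and that $\epsilon_\xx F(\xx)\ge1$. At $\theta_0$, this system is solved by $\ba_0$. By induction on the layers, the frozen network agrees with the true network at every solution. Hence $\epsilon$ is also realized by parameters of the form \eqref{eq:cramer}, for some basis of this system.

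Each equation of the basis is determined by a grid point, a neuron or a signed output, and the pattern of $(\ba_0,\theta_0)$ at that point. Thus the basis involves the patterns at no more than $P$ points. Padding the list of points to length $P$ and using \eqref{eq:patterns}, we see that the number of bases arising from all sign vectors is at most
\begin{equation}\label{eq:bases}
(P+1)\,2^P\big(k^n(NL+2)\big)^P\,\Pi.
\end{equation}

Finally, fix a basis and substitute \eqref{eq:cramer} into the true network, so that only $\theta$ varies. Given the patterns of the earlier layers on the whole grid, the at most $k^nN$ inputs of the next layer, multiplied by $d^2$, are polynomials in $\theta$ of degree at most $3PL$. The same holds for the outputs. By Lemma \ref{lem:warren}, one basis therefore produces at most
$$
(Ck^nNPL)^{Q(L+1)}
$$
sign vectors. Multiply this by \eqref{eq:bases} and take logarithms. Since $\log P\le C\log(kN)$, we obtain
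$$
\log S_k(\mathcal F_w(N,L))\le CPL\log N+C(P+QL)\log(kNL).\qquad\square
$$

\begin{thebibliography}{99}
\bibitem{ay} D. Avraham and A. Yehudayoff. On blocky ranks of matrices. \emph{Computational Complexity}, 33, 2024.
\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{bt} D. Bazarkhanov and V. Temlyakov. Nonlinear tensor product approximation of functions. \emph{J. Complexity}, 31, 2015.
\bibitem{gj} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{km} J.-M. Kang and S. Moon. Error estimate for a universal function approximator of ReLU network with a local connection. arXiv:2009.01461, 2020.
\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114, 1957.
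\bibitem{lsyz} J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53, 2021.
\bibitem{lupanov} O. B. Lupanov. On rectifier and switching-and-rectifier schemes. \emph{Dokl. Akad. Nauk SSSR}, 111, 1956.
\bibitem{malykhin} Yu. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. \emph{J. Complexity}, 72, 2022.
\bibitem{nagler} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem{pr} P. Pudl\'ak and V. R\"odl. Some combinatorial-algebraic problems from complexity theory. \emph{Discrete Math.}, 136, 1994.
\bibitem{ros} V. P. Roychowdhury, A. Orlitsky, and K.-Y. Siu. Lower bounds on threshold and related circuits via communication complexity. \emph{IEEE Trans. Inform. Theory}, 40, 1994.
\bibitem{syz} Z. Shen, H. Yang, and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.}, 157, 2022.
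\bibitem{toom} A. L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. \emph{Dokl. Akad. Nauk SSSR}, 150, 1963.
\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem{yarotsky} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018.
\bibitem{zhou} D.-X. Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.}, 48, 2020.
\end{thebibliography}
\end{document}
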